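# On the Effective Width of Mamba's Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Vankadara et al. (2024) proposed a scaling rule, μP-SSM, for Mamba layers of growing state size $N$, and called for a limit theory that covers such layers. We determine how far any scaling rule can go in learning from a past token. We take Mamba's decay rates $1,\dots,N$, fix the time $t$ elapsed since the token, and require stability at all elapsed times. The *effective width* is the inverse relative variance, over seeds, of the first-order response to the first SGD step on the write and read weights.

Among centered Gaussian parameterizations whose response does not vanish, the best effective width is $\Theta(1)$ under per-state scaling, which includes μP-SSM. It is $\Theta(\log N)$ with polynomially bounded covariances and preconditioners, and $(\frac2\pi\arcsin e^{-t/2}+o(1))N$ with unrestricted ones. The last bound follows from a sharp numerical-rank bound that holds for all weights. A parameterization built from the Hilbert matrix attains both growing rates. With decay rates and step sizes frozen, it has a deterministic limit over any fixed number of SGD steps.

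## 1 Introduction

State space models (SSMs) such as Mamba (Gu and Dao, 2023) carry the past of a sequence in a recurrent state. The state size $N$ is therefore the natural dimension to increase when more memory is wanted. For standard layers, the Maximal Update Parameterization (μP) prescribes how to increase a width so that features keep moving. The Master Theorem of Tensor Programs then shows that training has a deterministic limit (Yang and Hu, 2021).

Vankadara et al. (2024) observed that structured transition matrices fall outside this theory. Their rule μP-SSM is designed to keep the norms of states, outputs and updates at the right order. They also suggested extending the Master Theorem through Lindeberg or Kolmogorov conditions. A norm, however, does not count the directions that contribute to it, and a law of large numbers needs many. This leads to our question:

*How many of a Mamba layer's $N$ states can take part in learning from a past token?*

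We answer it for Mamba's default decay rates $1,\dots,N$. The elapsed time $t$, which is the sum of the step sizes since the token, stays fixed as $N$ grows. Since the input selects the step sizes, we ask for stability at every elapsed time. Throughout,
$$\alpha(t)=\frac2\pi\arcsin\big(e^{-t/2}\big).$$

**Our contributions:**

- We show that no stable, centered Gaussian per-state scaling has a first-step response to a past token that is both non-vanishing and asymptotically deterministic (Proposition 2.3).
- We prove that, for arbitrary weights, at most $(\alpha(t)+o(1))N$ directions keep a non-negligible fraction of the layer's peak gain after time $t$. The constant is exact (Theorem 3.1). The proof rests on a determinant inequality for Cauchy matrices.
- We show that weights $\kappa$ times larger than the peak gain can keep $\Theta(\log\kappa/\sinh(t/2))$ directions, and no more, as $\kappa\to\infty$ (Theorem 3.4).
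- We construct a parameterization of optimal effective width. When only the write and read weights are trained, it learns features and has a deterministic limit (Theorem 4.2).

| Covariances and learning rates on the state space | Best effective width |
|---|---|
| Diagonal (includes μP-SSM) | $\Theta(1)$ |
| Matrices of norm at most $N^p$, for fixed $p>0$ | $\Theta(\log N)$ |
| Arbitrary matrices | $(\alpha(t)+o(1))N$ |

Table 1: The optimum over $(t,\delta)$-admissible parameterizations (Definition 2.2), for fixed $t$, a fixed write step and small fixed $\delta$.

## 2 On the lack of self-averaging under per-state scaling

### 2.1 Memory in a Mamba layer

Let $u_1,\dots,u_L\in\mathbb R^{N_u}$ be the input. Channel $i$ of a Mamba layer starts from $x_0=0\in\mathbb R^N$ and computes
$$x_l=e^{\tau_lA}x_{l-1}+u_l^{(i)}\Lambda(\tau_l)W_Bu_l,\qquad y_l^{(i)}=(W_Cu_l)^\top x_l .$$
Here $W_B,W_C\in\mathbb R^{N\times N_u}$ are the write and read weights, and $A=-\mathrm{Diag}(a_1,\dots,a_N)$. The default S4D-Real initialization is $a_n=n$. The step sizes $\tau_l>0$ depend on the input and the channel through separate parameters.

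Under zero-order hold (ZOH), $\Lambda(\tau)=(e^{\tau A}-I)A^{-1}$. Under Euler discretization, $\Lambda(\tau)=\tau I$. In both cases $\Lambda(\tau)$ is diagonal with entries in $(0,\tau]$, and all our results cover both.

Suppose token $k$ is written with step $\tau=\tau_k$ and read at position $l$. The elapsed time is $t=\tau_{k+1}+\dots+\tau_l$. The token contributes $u_k^{(i)}\,u_l^\top F(t)u_k$ to the output, where
$$F(t)=W_C^\top e^{tA}\Lambda(\tau)W_B=\sum_{n=1}^Ne^{-a_nt}c_nb_n^\top .\tag{1}$$
Thus $F(t)$ acts as the query–key matrix of an attention head. Every choice of $b_n,c_n\in\mathbb R^{N_u}$ is realized by some weights. We write $\|\cdot\|$ for the spectral norm, $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, and $\|F\|_\infty=\sup_{s\ge0}\|F(s)\|$ for the peak gain.

**Definition 2.1** (Memory rank and weight size). For $F\ne0$ as in (1), set
$$r_\varepsilon(F,t)=\#\{j:\sigma_j(F(t))>\varepsilon\|F\|_\infty\},\qquad \kappa(F)=\frac{\sum_n\|c_n\|\|b_n\|}{\|F\|_\infty}.$$

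### 2.2 Parameterizations and their effective width

A *parameterization* consists of deterministic positive semidefinite $N\times N$ matrices $\Sigma_B,\Sigma_C,\Gamma_B,\Gamma_C$, which may depend on $N$ and $N_u$. All weight columns are initialized independently, those of $W_\bullet$ from $\mathcal N(0,\Sigma_\bullet/N_u)$. SGD performs the update
$$\Delta W_\bullet=-\frac{\eta}{N_u}\Gamma_\bullet\nabla_{W_\bullet}\mathcal L,\qquad\bullet\in\{B,C\}.$$
The parameterization is *per-state* if the four matrices are diagonal. It is *$R$-bounded* if their norms are at most $R$. Standard scaling, spectral scaling and μP-SSM all use multiples of the identity.

To isolate learning from the past, we use a *probe*: a sequence with $\|u_1\|^2=\|u_L\|^2=N_u$, $u_1^{(i)}=1$, and $u_l^{(i)}=0$ for $l>1$. We condition on its write step $\tau$ and its elapsed time $t$. Its output is $f=y_L^{(i)}=c^\top Eb$, where $b=W_Bu_1$, $c=W_Cu_L$ and $E=e^{tA}\Lambda(\tau)$.

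To first order in $\eta$, the first SGD step on $W_B,W_C$ changes $f$ by $-\eta\,(\partial\mathcal L/\partial f)\,\mathcal K(t)$. The response
$$\mathcal K(t)=c^\top E\Gamma_BEc+b^\top E\Gamma_CEb$$
is the tangent kernel of these weights at the probe.

**Definition 2.2** (Admissibility and effective width). For $t,\delta>0$, a parameterization is *$(t,\delta)$-admissible* if
$$\mathbb E\,\mathcal K(s)\le1\quad\text{for all }s\ge0,\tag{STAB}$$
$$\mathbb E\,\mathcal K(t)\ge\delta.\tag{MEM}$$
Its *effective width* is $w(t)=(\mathbb E\,\mathcal K(t))^2/\operatorname{Var}\mathcal K(t)$.

The constant $1$ in (STAB) only fixes the unit of $\eta$. An average of $m$ comparable independent positive terms has effective width of order $m$.

**Proposition 2.3 (Per-state scalings do not self-average).** *Let $a_n=n$ and let the parameterization be $(t,\delta)$-admissible.*

1. *If it is per-state, then $w(t)\le\frac2t\log\frac2\delta$.*
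2. *If it is $R$-bounded, then $w(t)\le\frac2t\log\frac{4NR^2\tau^2}{\delta}$.*

*Proof sketch.* Complete proofs of all results are in Appendix B. The response is a Gaussian quadratic form, so it concentrates only if its matrix has many significant eigenvalues. State $n$ is damped by $e^{-nt}$. Rescaling that state alone cannot undo the damping without violating (STAB) near $s=0$.

Under (STAB), $\mathcal K(t)$ has bounded fourth moment. Convergence in probability to a constant would therefore force its variance to zero. Part 1 thus rules out any Master Theorem that gives $\mathcal K(t)$ a deterministic nonzero limit under a stable per-state scaling.

For μP-SSM, $\mathbb E\,\mathcal K(s)$ is proportional to $\sum_n\Lambda_{nn}^2e^{-2ns}$. Normalize $\eta$ so that $\mathbb E\,\mathcal K(0)=1$. With ZOH, (MEM) then holds for $\delta=(1-e^{-\tau})^2e^{-2t}/\zeta(2)$, so the response stays random. With Euler discretization, $\mathbb E\,\mathcal K(t)\le1/(2tN)$, so the response vanishes.

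## 3 Identifying the largest memory rank of a Mamba layer

### 3.1 Arbitrary weights

The argument above fails for correlated weights of unrestricted size. Large terms in (1) can cancel at short times and stop cancelling later. Our main result gives the exact limit of this effect.

**Theorem 3.1 (Arcsine ceiling).** *There is an absolute constant $C_0$ with the following property. Let $N\ge2$, and let $a_1\le\dots\le a_N$ satisfy $a_n\ge n$. For every $F\neq0$ as in (1), every $t>0$ and every $\varepsilon\in(0,1)$,*
$$r_\varepsilon(F,t)\le\alpha(t)N+C_0\sqrt{N\log N\,\big(t+\log(a_N/\varepsilon)\big)} .$$
*Conversely, for $a_n=n$ and $N_u\ge N$, a single sequence of weights has $r_\varepsilon(F,t)=(\alpha(t)+o(1))N$ for all fixed $t>0$ and $0<\varepsilon<e^{-t/2}$.*

The bound is deterministic, so it holds after any amount of training by any optimizer. For $a_n=n$, the leading term is unchanged even at $\varepsilon=\exp(-o(N/\log N))$. The bound also tolerates training of $A$. If $\rho n\le a_n\le n/\rho$ for a fixed $\rho>0$, rescaling time gives the ceiling $(\alpha(\rho t)+o(1))N$.

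The difficulty is that the vectors $b_n,c_n$ are arbitrary. The next lemma removes them. Let $\circ$ denote the entrywise product, and let $H_a=[1/(a_j+a_k)]_{j,k}$.

**Lemma 3.2 (A determinant inequality for Cauchy matrices).** *For distinct $a_1,\dots,a_N>0$ and real positive semidefinite $Q,Q'$ with positive diagonals,*
$$\det(H_a\circ Q\circ Q')\,\det H_a\le\det(H_a\circ Q)\,\det(H_a\circ Q').$$

*Proof sketch for Theorem 3.1.* We factor $F(t)$ through a contraction $X$, with outer factors of size $O(a_N)$. Many significant singular values would make $\det(I+zX^\top X)$ large for large $z$. Lemma 3.2 bounds this determinant by one that depends only on the rates. A correlation inequality compares that determinant with the one of a prolate matrix having about $\alpha(t)N$ non-negligible eigenvalues.

**Corollary 3.3 (Ceiling on the effective width).** *For $a_n=n$ and fixed $t,\delta$, every $(t,\delta)$-admissible parameterization has $w(t)\le\alpha(t)N+O(\sqrt N\log N)$.*

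**On the role of selectivity.** The ceiling is false if the gain is controlled only at multiples of one fixed step $\tau$. Take
$$G=\sum_{k\ge0}e^{k\tau A}\mathbf 1\mathbf 1^\top e^{k\tau A},\qquad F(t)=G^{1/2}e^{tA}G^{-1/2},$$
with $a_n=n$. The matrix $G-e^{k\tau A}Ge^{k\tau A}$ is positive semidefinite of rank at most $k$. Hence every $F(k\tau)$ is a contraction with at least $N-k$ singular values equal to $1$. The ceiling is a cost of remaining stable when the input chooses the step size.

### 3.2 Weights of bounded size

Let $r^*(\kappa)$ be the maximum of $r_\varepsilon(F,t)$ over all $N$, all $N_u$, and all $F$ with $a_n=n$ and $\kappa(F)\le\kappa$.

**Theorem 3.4 (Memory rank is logarithmic in the weight size).** *Fix $t>0$ and $0<\varepsilon\le e^{-t/2}/5$. For all sufficiently large $\kappa$,*
$$\frac{\log\kappa}{30\sinh(t/2)}\le r^*(\kappa)\le\frac{\log\kappa}{\sinh(t/2)} .$$

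In particular, at a fixed elapsed time, a memory rank proportional to $N$ requires $\kappa=e^{\Omega(N)}$.

## 4 The Hilbert parameterization gives self-averaging and feature learning

Let $a_n=n$, fix a reference write step $\tau$, and choose $m\le N$. States beyond the first $m$ receive zero weights and zero learning rates, and we restrict all matrices to the first $m$ states. Let $H=[1/(j+k-1)]_{j,k\le m}$ be the Hilbert matrix, and let $\|x\|_H^2=x^\top Hx$.

> **The Hilbert parameterization of order $m$.**
> $$\Sigma_B=\Lambda(\tau)^{-1}H^{-1}\Lambda(\tau)^{-1},\qquad\Sigma_C=\frac{H}{m^2},\qquad\Gamma_B=\frac m2\Sigma_B,\qquad\Gamma_C=\frac m2\Sigma_C .$$

**Assumption 4.1.** *The data are sequences with at most $d$ tokens in total, each satisfying $\|u\|^2\le N_u$. The step sizes are given numbers in $(0,\tau_{\max}]$ and may differ across tokens and channels. Each sequence has a prediction $f=\sum_iv_iy_L^{(i)}$, with a fixed readout satisfying $\sum_i|v_iu^{(i)}|\le1$ for every token. The loss at each step is a fixed $C^2$ function of the predictions.*

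This covers μP readouts with $\|v\|\le N_u^{-1/2}$, as well as minibatches and held-out sequences.

**Theorem 4.2 (The ceiling is attained).** *Use the Hilbert parameterization with fixed $\tau,\eta,t>0$, and train only $W_B,W_C$. The following hold as $m\to\infty$.*

1. *Condition (STAB) holds, $\mathbb E\,\mathcal K(t)\to e^{-t}\alpha(t)$, and $w(t)=(\alpha(t)+o(1))m$. The parameterization is $O(m^4256^m)$-bounded.*
2. *On the probe with loss $\frac12(f-1)^2$, the first step satisfies, in probability,*
$$\frac{\|x_L\|_H^2}{m}\to e^{-t}\alpha(t),\qquad\frac{\|\Delta x_L\|_H^2}{m}\to\frac{\eta^2}4e^{-2t}\alpha(t),\qquad f\to0,\qquad\Delta f\to\eta e^{-t}\alpha(t).$$
3. *Under Assumption 4.1, each prediction $f_k$ after a fixed number $k$ of steps satisfies*
$$\Pr\big(|f_k-\bar f_k|>\lambda/\sqrt m\big)\le2e^{-c\lambda^2}+e^{-m/2}\qquad(\lambda>0).$$
*Here $\bar f_k$ is deterministic and bounded, and $c>0$ does not depend on $m$, $N$ or $N_u$. If $N_u$, the data, the readout and the step sizes are held fixed, then $f_k$ converges in probability to a constant.*

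Taking $m=N$ matches Corollary 3.3 for all $t$ at once. Taking $m=\lfloor\frac p6\log N\rfloor$ gives, for large $N$, an $N^p$-bounded parameterization of effective width $\Theta(\log N)$. With Proposition 2.3 and the trivial bound $w\ge\frac12$, this proves Table 1.

Part 2 gives the state scalings that Vankadara et al. require for feature learning, measured in the norm $\|\cdot\|_H$. The initial output tends to zero, as attention logits do under μP, so their initialization condition on the output is not met.

## 5 Related work

**Scaling of SSMs.** The closest work is Vankadara et al. (2024), whose model and one-step criterion we adapt. They choose one variance and one learning rate per weight matrix, while we optimize over matrix-valued choices. Seo et al. (2026) study learning rate transfer in hybrid models at fixed state size.

**State usage.** Parnichkun et al. (2025) observed that the rates $1,\dots,N$ suppress additional Mamba states at initialization. This is the mechanism behind Proposition 2.3. Yu et al. (2024) study the numerical Hankel rank of scalar systems, and Rochau (2026) bounds the exact rank of retrieval operators. Ran-Milo et al. (2024) show that real scalar SSMs need exponentially large weights or dimension for many target maps. Liu et al. (2026) show that time-invariant kernel banks collapse, and repair them by Takenaka–Malmquist orthogonalization. To our knowledge, the largest numerical rank of (1) over all weights, and the optimal seed variance, had not been determined.

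**HiPPO.** The coordinates behind our construction are known. The matrix $H^{1/2}AH^{-1/2}$ is orthogonally similar to the transposed HiPPO-LegS matrix (Gu et al., 2020). Its diagonalization is exponentially ill-conditioned (Gu et al., 2021). Our results show that no other weights keep asymptotically more directions, and that every construction of linear memory rank needs exponential weights.

**Analytic tools.** The case $Q'=I$ of Lemma 3.2 is Oppenheim's (1930) inequality for $H_a$. Yamada (2024) derives inequalities of that type from minimum-norm problems, as we do. The Vandermonde monotonicity in Appendix B.3 appears in Khare and Tao (2021). Appendix B.4 uses a classical Szegő-type limit (Grenander and Szegő, 1958) and the algebra of partial isometries studied by Halmos and Wallen (1970). We include short proofs of the forms we need.

## 6 Discussion

With Mamba's spectrum and a fixed elapsed time, the state size does not behave like a width. Per-state scalings yield a bounded effective width, and polynomially bounded ones a logarithmic width. Linear growth is possible, with the exact constant $\alpha(t)$, but the weights must then be exponentially large in the diagonal coordinates.

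**On escaping the bounds.** If $a_n\ge\rho n$, inequality (7) below gives $r_\varepsilon\le\log(\kappa/\varepsilon)/(\rho t)$ after rescaling time. A linear memory rank with $\kappa/\varepsilon$ polynomial in $N$ therefore requires $\rho t=O(\log N/N)$. A practical rule that uses the whole state of such a layer must shrink the decay rates or the step sizes as $N$ grows.

**On the scope of the results.** The variance lower bounds concern the first step from centered Gaussian weights with no biases. The rank bounds hold for all weights, and biases can be absorbed into a constant input coordinate. Theorem 4.2 treats one layer with given inputs. We do not cover complex spectra, and we report no experiments.

## A Background

**Theorem A.1** (Four functions theorem; Karlin and Rinott, 1980, Theorem 2.1). *Let $f_1,\dots,f_4\ge0$ be measurable on $\mathbb R^N$. Suppose $f_1(x)f_2(x')\le f_3(x\vee x')f_4(x\wedge x')$ for all $x,x'$, where $\vee,\wedge$ are the coordinatewise maximum and minimum. Then $\int f_1\int f_2\le\int f_3\int f_4$.*

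**Theorem A.2** (Karnik et al., 2020, Section 2.1 and Theorem 1). *For $\theta\in(0,\pi)$, the $n\times n$ prolate matrix $\big[\frac{\sin((j-k)\theta)}{\pi(j-k)}\big]$, with diagonal $\theta/\pi$, has its eigenvalues in $(0,1)$. For $\beta\in(0,\frac12)$, at most $2\lceil\pi^{-2}\log(4n)\log\frac4{\beta(1-\beta)}\rceil$ of them lie in $(\beta,1-\beta)$.*

**Theorem A.3** (Boucheron et al., 2013, Theorem 5.6). *If $g$ is a standard Gaussian vector and $\phi$ is $\ell$-Lipschitz, then $\Pr(\phi(g)-\mathbb E\phi(g)\ge\lambda)\le e^{-\lambda^2/2\ell^2}$ for $\lambda>0$.*

We also use four classical facts.

- **Andréief's identity.** $\det[\int\phi_j\phi_kh\,dx]=\int_{x_1<\dots<x_N}\det[\phi_k(x_j)]^2\prod_jh(x_j)\,dx$.
- **Generalized Vandermonde determinants.** $\mathcal V(x,e)=\det[x_j^{e_k}]$ is positive when $0<x_1<\dots<x_N$ and $e_1<\dots<e_N$.
- **The Desnanot–Jacobi identity.** With superscripts marking deleted rows and columns,
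$$\det Z^{j;k}\det Z^{j+1;k+1}-\det Z^{j;k+1}\det Z^{j+1;k}=\det Z\,\det Z^{j,j+1;k,k+1}.$$
- **The inverse Hilbert matrix** (see Choi, 1983). $(H^{-1})_{nn}=(2n-1)\binom{m+n-1}{m-n}^2\binom{2n-2}{n-1}^2$.

## B Proofs

### B.1 Effective width is bounded by numerical rank

***Proof of Proposition 2.3.*** Write $\mathcal K(t)=\|G_1(t)g_1\|^2+\|G_2(t)g_2\|^2$, where $g_1,g_2$ are independent standard Gaussian vectors and
$$G_1(t)=\Gamma_B^{1/2}E\,\Sigma_C^{1/2},\qquad G_2(t)=\Gamma_C^{1/2}E\,\Sigma_B^{1/2}.$$
Then $\mathbb E\,\mathcal K=\sum_{k,j}\sigma_j(G_k)^2$ and $\operatorname{Var}\mathcal K=2\sum_{k,j}\sigma_j(G_k)^4$. In particular $w\ge\frac12$.

For an integer $r\ge0$, let $S_r=\sum_k\sum_{j>r}\sigma_j(G_k(t))^2$. Applying Cauchy–Schwarz to the other terms, of which there are at most $2r$, gives $\mathbb E\,\mathcal K\le\sqrt{r\operatorname{Var}\mathcal K}+S_r$. By (MEM),
$$w(t)\le\frac r{(1-S_r/\delta)^2}\qquad\text{whenever }S_r<\delta.\tag{2}$$

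Setting the first $r$ diagonal entries of $E$ to zero changes each $G_k$ by a matrix of rank at most $r$. By the Eckart–Young theorem, $S_r$ is at most the total squared Frobenius norm of what remains. Hence $S_r\le De^{-2(r+1)t}$, where:

- $D=1$ in the per-state case, because $G_k(t)=e^{tA}G_k(0)$ and $\mathbb E\,\mathcal K(0)\le1$;
- $D=2NR^2\tau^2$ in the $R$-bounded case.

Since $\delta\le S_0\le D$, the integer $r=\lfloor\frac1{2t}\log(2D/\delta)\rfloor$ is nonnegative. It satisfies $S_r\le\delta/2$, so (2) gives $w(t)\le4r$. ∎

### B.2 The determinant inequality

***Proof of Lemma 3.2.*** Write $Q_{jk}=q_j^\top q_k$ and $Q'_{jk}=q_j'^\top q'_k$ with nonzero real vectors. Then $Q\circ Q'$ is the Gram matrix of the vectors $q_j\otimes q_j'$. Give vector-valued rational functions the norm $\|g\|^2=\frac1{2\pi}\int_{\mathbb R}|g(i\xi)|^2d\xi$.

The linearly independent functions $q_j/(s+a_j)$ have Gram matrix $H_a\circ Q$. Therefore $\det(H_a\circ Q)=\prod_nd_n(Q)^2$, where $d_n(Q)>0$ is the distance from the $n$-th function to the span of the earlier ones. Let $d_n$ denote this distance in the scalar case $q_j=1$. It suffices to prove
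$$d_n(Q\circ Q')\le d_n(Q)\,d_n(Q')/d_n.\tag{3}$$

*The modulus of a residual.* Let $g(s)=\sum_{j\le n}\gamma_jq_j/(s+a_j)$ attain $d_n(Q)$, with real $\gamma_j$ and $\gamma_n=1$. Orthogonality to the earlier functions means that $q_j^\top g(a_j)=0$ for $j<n$.

The rational function $g(-s)^\top g(s)$ is even, vanishes at infinity, and has at most simple poles at the points $\pm a_j$. Its residue at $-a_j$ is $\gamma_jq_j^\top g(a_j)$, which is zero for $j<n$. It is therefore a multiple of $1/(a_n^2-s^2)$. Integration fixes the constant:
$$|g(i\xi)|^2=d_n(Q)^2\,\frac{2a_n}{a_n^2+\xi^2}.\tag{4}$$

*A competitor for $Q\circ Q'$.* Let $h$ be the residual for $Q'$, and let $e$ be the scalar residual. Since $e$ vanishes at $a_1,\dots,a_{n-1}$, it is a nonzero multiple of $\prod_{j<n}(s-a_j)/\prod_{j\le n}(s+a_j)$. Put $\psi=(g\otimes h)/e$. Applying (4) to $g$, $h$ and $e$ gives $\|\psi\|=d_n(Q)d_n(Q')/d_n$.

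The function $\psi$ vanishes at infinity and has only simple poles. Its residue at $-a_j$ is a multiple of $q_j\otimes q'_j$, and the multiple is $1$ for $j=n$. Thus
$$\psi(s)=\sum_{j\le n}\frac{\beta_j\,q_j\otimes q'_j}{s+a_j}+\sum_{j<n}\frac{v_j}{s-a_j},\qquad\beta_n=1,$$
for some vectors $v_j$. The two sums are orthogonal, because $\int\frac{d\xi}{(i\xi+a)(i\xi+a')}=0$ for $a,a'>0$. The first sum has norm at least $d_n(Q\circ Q')$. This proves (3). ∎

### B.3 Comparison with a prolate matrix

**Lemma B.1.** *Let $N\ge2$ and $a_1<\dots<a_N$ with $a_n\ge n$. Let $t>0$, $y\ge\max(1,\log N)$, and $h=1+e^y\mathbf 1_{[0,e^{-t}]}$. For an absolute constant $C_1$,*
$$\log\frac{\det[\int_0^1x^{a_j+a_k}h\,dx]}{\det[\int_0^1x^{a_j+a_k}dx]}\le\alpha(t)Ny+N+C_1y^2\log N .$$

*Proof.* Let $\mathcal C=\{0<x_1<\dots<x_N<1\}$, a set closed under $\vee$ and $\wedge$. Put $a^0=(0,1,\dots,N-1)$ and $\omega(x)=\sqrt{(1-x)/x}$. Define probability densities supported on $\mathcal C$ by
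$$p(x)\propto\mathcal V(x,a)^2,\qquad p_0(x)\propto\mathcal V(x,a^0)^2\prod_j\omega(x_j).$$
By Andréief's identity, the ratio of determinants is $\int\Phi p$. Here $\Phi(x)=\prod_jh(x_j)$ is coordinatewise nonincreasing on $\mathcal C$.

**Step 1: $p/p_0$ is nondecreasing on $\mathcal C$.** Since $1/\omega$ is increasing, it suffices to show
$$\mathcal V(x',e')\,\mathcal V(x,e)\ge\mathcal V(x',e)\,\mathcal V(x,e')$$
for strictly increasing tuples with $x\le x'$ and $e\le e'$ coordinatewise.

We can pass from $x$ to $x'$, and from $e$ to $e'$, one coordinate at a time, starting with the last. All intermediate tuples remain strictly increasing, and the ratio of the two sides telescopes. We may therefore assume that only $x_j<x_j'$ and $e_k<e_k'$ differ.

Let $Z$ be the generalized Vandermonde matrix on the $N+1$ merged nodes and the $N+1$ merged exponents. By Desnanot–Jacobi, the left side minus the right side equals $\det Z\,\det Z^{j,j+1;k,k+1}$, which is positive.

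**Step 2: $\int\Phi p\le\int\Phi p_0$.** First, $p_0(x)p_0(x')\le p_0(x\vee x')p_0(x\wedge x')$ on $\mathcal C$. Since $\mathcal V(x,a^0)=\prod_{j<k}(x_k-x_j)$, this can be checked for each pair $j<k$. Up to symmetry, the only nontrivial case is $x_j\le x_j'<x_k'\le x_k$. There,
$$(x_k-x'_j)(x'_k-x_j)-(x_k-x_j)(x'_k-x'_j)=(x_k-x'_k)(x'_j-x_j)\ge0.$$
Together with Step 1 and the monotonicity of $\Phi$, this gives
$$(\Phi p)(x)\,p_0(x')\le p(x\vee x')\,(\Phi p_0)(x\wedge x').$$
The left side vanishes unless $x,x'\in\mathcal C$, so Theorem A.1 applies.

**Step 3: evaluating $\int\Phi p_0$.** Substitute $x=\sin^2(\theta/2)$, so that $\omega\,dx=\cos^2(\theta/2)\,d\theta$. The point $x=e^{-t}$ becomes $\theta_0=\pi\alpha(t)$. The orthonormal polynomials for $\omega$ are $\sqrt{2/\pi}\,\cos((k-\frac12)\theta)/\cos(\theta/2)$ for $k\ge1$. Andréief's identity gives $\int\Phi p_0=\det(I+e^y\Omega)$, where
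$$\Omega_{jk}=\frac{\sin((j-k)\theta_0)}{\pi(j-k)}+\frac{\sin((j+k-1)\theta_0)}{\pi(j+k-1)},\qquad1\le j,k\le N.$$
Consider the prolate matrix indexed by $1-N,\dots,N$. It preserves the subspace $\{v:v_{1-k}=v_k\}$ and acts there as $\Omega$. Thus Theorem A.2, with $n=2N$, applies to the eigenvalues of $\Omega$.

Take $\beta=e^{-y}/N$. Since $\operatorname{tr}\Omega\le\alpha(t)N+1+\log N$, the number of eigenvalues in $[1-\beta,1)$ is at most
$$\operatorname{tr}\Omega+N\beta\le\alpha(t)N+2+\log N.$$
By Theorem A.2, a further $O(y\log N)$ lie in $(\beta,1-\beta)$. Each eigenvalue above $\beta$ contributes at most $y+1$ to $\log\det(I+e^y\Omega)$. The others contribute at most $Ne^y\beta=1$ in total. Summing proves the lemma. ∎

### B.4 Legendre coordinates

Let $A=-\mathrm{Diag}(1,\dots,m)$, and define
$$M(t)=H^{1/2}e^{tA}H^{-1/2},\qquad T_t=e^{t/2}M(t),\qquad\Pi_t=T_t^\top T_t.$$

**Lemma B.2.** *The following hold, with limits taken as $m\to\infty$.*

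1. *$\|T_t\|\le1$ for $t\ge0$, and both $\frac1m\operatorname{tr}\Pi_t$ and $\frac1m\operatorname{tr}\Pi_t^2$ tend to $\alpha(t)$. For each fixed $\theta\in(0,1)$, the number of singular values of $T_t$ above $\theta$ is $(\alpha(t)+o(1))m$.*
2. *For every fixed product $Y$ of matrices $T_s$ and $T_s^\top$, with possibly different times, $\frac1m\operatorname{tr}Y$ converges.*
3. *$M$ has the form (1), with $\|M\|_\infty=1$ and $\kappa(M)\le16^m$. Also $\|H^{-1}\|\le2m\,256^m$.*

*Proof.* **Part 1.** Identify $v\in\mathbb R^m$ with the polynomial $\sum_nv_nx^{n-1}$, whose squared norm in $L^2(0,1)$ is $v^\top Hv$. Let $P$ be the orthogonal projection onto polynomials of degree below $m$. Let $\chi_t$ be multiplication by $\mathbf 1_{[0,e^{-t}]}$, and let $(U_t\phi)(x)=e^{-t/2}\phi(e^{-t}x)$.

The operator $U_t$ preserves the range of $P$, and $T_t$ is its restriction written in an orthonormal basis. Since $U_t^*U_t=\chi_t$, we get $\Pi_t=P\chi_tP$ and $\|T_t\|\le1$.

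In the orthonormal Legendre basis, multiplication by $x$ is tridiagonal. Its diagonal entries are $\frac12$, and its off-diagonal entries tend to $\frac14$. Hence multiplication by a polynomial $\phi$ is banded, and its diagonal entries tend to
$$\nu(\phi)=\frac1\pi\int_0^\pi\phi\big(\sin^2(\theta/2)\big)\,d\theta.$$
Bandedness gives $\operatorname{tr}(P\phi P)^2=\operatorname{tr}P\phi^2P+O(1)$. Therefore $\frac1m\operatorname{tr}(P\phi P)^k\to\nu(\phi^k)$ for $k=1,2$.

Uniform approximation extends this to continuous $\phi$. Both traces are monotone on positive semidefinite matrices. Squeezing the indicator between nonnegative continuous functions therefore gives the two limits $\alpha(t)$. The eigenvalues of $\Pi_t$ lie in $[0,1]$ and satisfy $\sum\lambda(1-\lambda)=o(m)$, which yields the count.

**Part 2.** Write $Y\approx Y'$ if $\|Y-Y'\|_F=o(\sqrt m)$. This relation is preserved under multiplication by contractions, and it implies $\operatorname{tr}Y-\operatorname{tr}Y'=o(m)$. By Part 1,
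$$\|T_b\Pi_b-T_b\|_F^2=\operatorname{tr}\Pi_b(I-\Pi_b)^2=o(m).$$
Consequently $T_aT_b^\top T_c\approx T_{a-b+c}$ whenever $b\le\min(a,c)$, and likewise for the transposed product.

By cyclicity of the trace and the semigroup law, we may assume that the factors alternate between $T$ and $T^\top$. While at least four factors remain, apply this reduction at a factor with the smallest time. We are left with $\frac1m\operatorname{tr}(T_b^\top T_{b+h})=\frac1m\operatorname{tr}(\Pi_bT_h)$ for some $b,h\ge0$. For $h=0$ this tends to $\alpha(b)$.

For $h>0$, we have $\chi_bU_h=U_h\chi_{b+h}$ and
$$\|(I-P)\chi_{b+h}P\|_F^2=\operatorname{tr}(\Pi_{b+h}-\Pi_{b+h}^2)=o(m).$$
Hence $\Pi_bT_h\approx T_h\Pi_{b+h}$. Iterating under the trace gives $|\operatorname{tr}\Pi_bT_h|\le\operatorname{tr}\Pi_{b+kh}+o(m)$ for every fixed $k$. Since $\alpha(b+kh)\to0$ as $k\to\infty$, the limit is $0$.

**Part 3.** Take $c_n$ and $b_n$ to be the $n$-th columns of $H^{1/2}$ and $H^{-1/2}$. Part 1 and $M(0)=I$ give $\|M\|_\infty=1$. Moreover,
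$$\kappa(M)=\sum_n\sqrt{H_{nn}(H^{-1})_{nn}}=\sum_n\binom{m+n-1}{m-n}\binom{2n-2}{n-1}\le2^m\sum_{n=1}^m8^{n-1}\le16^m.$$
Finally, $\|H^{-1}\|\le\operatorname{tr}H^{-1}\le2m\,\kappa(M)^2$. ∎

### B.5 The rank bounds

***Proof of Theorem 3.1.*** A small perturbation makes the rates distinct and every $c_n$ nonzero, while keeping $a_n\ge n$. It changes $F$ uniformly little on $[0,\infty)$, so it preserves the strict inequalities that define $r=r_\varepsilon(F,t)$. We may thus assume both properties, and we normalize $\|F\|_\infty=1$.

Let $\mathbf C$ have columns $c_n$, and let $\mathbf B$ have rows $b_n^\top$. Put $\tilde a_n=a_n+\frac12$, $\tilde A=-\mathrm{Diag}(\tilde a)$, $Q=\mathbf C^\top\mathbf C$, and
$$G=\int_0^\infty e^{s\tilde A}Qe^{s\tilde A}ds=H_{\tilde a}\circ Q\succ0,\qquad X=G^{1/2}e^{t\tilde A}G^{-1/2}.$$
Then $e^{-t/2}F(t)=(\mathbf CG^{-1/2})\,X\,(G^{1/2}\mathbf B)$.

For a unit vector $v$, we have $\|G^{1/2}\mathbf Bv\|^2=\int_0^\infty e^{-s}\|F(s)v\|^2ds\le1$. Since $Q=-\tilde AG-G\tilde A$, we also have
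$$\|\mathbf CG^{-1/2}\|^2\le\operatorname{tr}(G^{-1}Q)=2\sum_n\tilde a_n\le3a_N^2.$$
Therefore $\sigma_j(X)^2\ge e^{-\lambda}$ for $j\le r$, where $\lambda=t+\log(3a_N^2/\varepsilon^2)$.

Let $y\ge\max(1,\log N)$, and define the positive semidefinite matrix $Q'_{jk}=1+e^ye^{-t(\tilde a_j+\tilde a_k)}$. Lemma 3.2 gives
$$e^{r(y-\lambda)}\le\det(I+e^yX^\top X)=\frac{\det(H_{\tilde a}\circ Q\circ Q')}{\det(H_{\tilde a}\circ Q)}\le\frac{\det(H_{\tilde a}\circ Q')}{\det H_{\tilde a}}.\tag{5}$$
The last ratio is the one in Lemma B.1. Taking logarithms and using $r\le N$, we obtain
$$r\le\alpha(t)N+\frac{N(\lambda+1)}y+C_1y\log N.\tag{6}$$
Choose $y=\sqrt{N\lambda/\log N}$. This is allowed, because $\lambda\ge2\log N$ implies $y\ge\sqrt{2N}$. The upper bound follows.

For the converse, take $F=M$ with $m=N$, padded with zeros if $N_u>N$, and apply Lemma B.2. ∎

***Proof of Corollary 3.3.*** Each $G_k$ from Appendix B.1 has the form (1), and (STAB) gives $\|G_k\|_\infty\le1$. Apply Theorem 3.1 with $\varepsilon=1/N$ to each nonzero $G_k$. It yields an integer $r=\alpha(t)N+O(\sqrt N\log N)$ with $S_r\le2/N$. Now use (2). ∎

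***Proof of Theorem 3.4.*** We use the bounds $\frac2\pi e^{-s/2}\le\alpha(s)\le e^{-s/2}$.

**Upper bound.** Normalize $\|F\|_\infty=1$. Removing the first $j-1$ terms of (1) shows that $\sigma_j(F(t))\le\kappa e^{-jt}$. This needs only $a_n\ge n$. Hence
$$r_\varepsilon(F,t)\le t^{-1}\log(\kappa/\varepsilon).\tag{7}$$
For $t\le2$ this suffices, because $1/t\le0.6/\sinh(t/2)$ there.

For $t>2$, let $n_0=\lceil\log(2\kappa/\varepsilon)\rceil$ and
$$\tilde F(s)=\sum_{n\le n_0}e^{-n(s+1)}c_nb_n^\top,$$
adding zero terms if $N<n_0$. For all $s\ge0$, we have $\|\tilde F(s)-F(s+1)\|\le\kappa e^{-n_0}\le\varepsilon/2$. Thus $\|\tilde F\|_\infty\le\frac32$, and $r_\varepsilon(F,t)$ is either zero or at most $r_{\varepsilon/3}(\tilde F,t-1)$. Theorem 3.1 bounds the latter by $(\alpha(t-1)+o(1))n_0$. Finally, $\alpha(t-1)\le0.83/\sinh(t/2)$.

**Lower bound.** Let $q=\lceil1/t\rceil$ and $m=\lfloor\log(\kappa/q)/\log16\rfloor$, and set
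$$F(s)=\bigoplus_{j=0}^{q-1}e^{-js}M(qs).$$
The rates $qn+j$ are distinct positive integers. After adding zero terms, $F$ therefore has the form (1) with $a_n=n$. By Lemma B.2, $\|F\|_\infty=1$ and $\kappa(F)\le q16^m\le\kappa$.

At time $t$, block $j$ equals $e^{-jt-qt/2}T_{qt}$. Since $jt<1$ and $qt<1+t$, the scalar factor exceeds $e^{-3/2}e^{-t/2}$, which is larger than $\varepsilon$. Lemma B.2 gives $r_\varepsilon(F,t)=(q\alpha(qt)+o(1))m$. Moreover,
$$\frac1{\sinh(t/2)}=\frac{2e^{-t/2}}{1-e^{-t}}\le2\Big(1+\frac1t\Big)e^{-t/2}\le4qe^{-t/2}\le2\pi\sqrt e\;q\,\alpha(qt).$$
The claim follows because $2\pi\sqrt e\log16<30$. ∎

### B.6 Training under the Hilbert parameterization

***Proof of Theorem 4.2.*** Write
$$W_B=N_u^{-1/2}\Lambda(\tau)^{-1}H^{-1/2}V_B,\qquad W_C=N_u^{-1/2}m^{-1}H^{1/2}V_C.$$
The matrices $V_B,V_C$ start with independent standard Gaussian entries, and they follow ordinary SGD with learning rate $\eta m/2$. Put $\hat u=u/\sqrt{N_u}$.

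**Part 1.** On the probe, let $g_B=V_B\hat u_1$, $g_C=V_C\hat u_L$ and $M=M(t)$. Then
$$H^{1/2}x_L=Mg_B,\qquad f=\frac{g_C^\top Mg_B}m,\qquad\mathcal K(t)=\frac{\|M^\top g_C\|^2+\|Mg_B\|^2}{2m}.$$
Hence $\mathbb E\,\mathcal K(t)=e^{-t}\operatorname{tr}\Pi_t/m\le1$ for every $t\geq0$, and $\operatorname{Var}\mathcal K(t)=e^{-2t}\operatorname{tr}\Pi_t^2/m^2$. Lemma B.2 gives both asymptotic claims. The norm bound follows from $\|H^{-1}\|\le2m\,256^m$, $\|\Lambda(\tau)^{-1}\|=O(m)$ and $\|H\|\le m$.

**Part 2.** We use the following fact. Let $Y$ be deterministic with bounded norm, and let $g,g'$ be standard Gaussian vectors in $\mathbb R^m$ that are equal or independent. Then
$$\operatorname{Var}\Big(\frac{g^\top Yg'}m\Big)=O(1/m),\qquad\mathbb E\,\frac{g^\top Yg'}m=\frac{\operatorname{tr}Y}m\,\mathbf 1_{g=g'}.\tag{8}$$
In particular, $f\to0$.

With $\theta=\frac\eta2(1-f)$, the updates are $\Delta g_B=\theta M^\top g_C$ and $\Delta g_C=\theta Mg_B$. Therefore
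$$H^{1/2}\Delta x_L=\theta MM^\top g_C,\qquad\Delta f=2\theta\,\mathcal K(t)+\frac{\theta^2}m\,g_B^\top M^\top MM^\top g_C.$$
The stated limits follow from (8) and Lemma B.2.

**Part 3.** Let $t_l^{(i)}$ be the time elapsed in channel $i$ between positions $l$ and $L$. Each prediction has the form
$$f=\frac1m\sum_{l\le L}(V_C\hat u_L)^\top Y_l\,(V_B\hat u_l),\qquad Y_l=\sum_iv_iu_l^{(i)}M(t_l^{(i)})\,J(\tau_l^{(i)}).\tag{9}$$
Under Euler discretization, $J(\tau')=(\tau'/\tau)I$. Under ZOH, $J(\tau')=(I-M(\tau'))\sum_{j\ge0}M(j\tau)$. Since $\|M(s)\|\le e^{-s/2}$, the series converges uniformly in $m$, and $\|Y_l\|$ is bounded in terms of $\tau$ and $\tau_{\max}$.

*Concentration.* Let the columns of $O$ be an orthonormal basis for the span of the tokens, and set $z=m^{-1/2}(V_BO,V_CO)$. By (9), each prediction is a quadratic form in $z$ whose norm is bounded independently of the dimensions. SGD becomes $z\mapsto z-\frac\eta2\nabla_z\mathcal L$. On every Euclidean ball this map is bounded and Lipschitz, with dimension-free constants. The same is then true of $f_k$ as a function of the initial value $z_0$.

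The vector $\sqrt m\,z_0$ is standard Gaussian of dimension at most $2md$. By Theorem A.3, $\|z_0\|\le\sqrt{2d}+1$ except with probability $e^{-m/2}$. Compose $f_k$ with the projection onto that ball, and let $\bar f_k$ be the mean of the composition. The composition is bounded, and it is $O(m^{-1/2})$-Lipschitz in the standard Gaussian vector. Theorem A.3 gives the stated bound.

*Convergence.* Now hold $N_u$, the data, the readout and the step sizes fixed. Consider linear combinations of products of the matrices $T_s,T_s^\top$, viewed as sequences indexed by $m$. Let $\mathcal A$ be their closure in the norm $\sup_m\|\cdot\|$. This is an algebra that is closed under transposition and contains every $Y_l$. By Lemma B.2, $\frac1m\operatorname{tr}Y$ converges for every $Y\in\mathcal A$.

We claim that after each step, every column of $V_B$ and $V_C$ is a finite sum of terms $\theta Yg$. Here $Y\in\mathcal A$, $g$ is an initial column, and $\theta$ is a random scalar that converges in probability to a constant. The claim holds initially.

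If it holds at some step, then (8) and (9) show that all predictions at that step converge in probability to constants. By continuity, so do the derivatives $\partial\mathcal L/\partial f$. Each sequence contributes to the next update the terms
$$\Delta V_B=-\frac\eta2\frac{\partial\mathcal L}{\partial f}\sum_lY_l^\top V_C\hat u_L\hat u_l^\top,\qquad\Delta V_C=-\frac\eta2\frac{\partial\mathcal L}{\partial f}\sum_lY_lV_B\hat u_l\hat u_L^\top.$$
These preserve the claimed form, and induction completes the proof. ∎
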